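\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Ga}{\mathbf{\Gamma}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
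\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cp}{\mathsf{p}}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Worst-Case Convergence Rate of\\ Fast Structured Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating minimization for unitary sparsifying transforms converges locally at a linear rate when the sparse coefficients satisfy a spectral condition. For white data with two nonzeros per signal, this condition says only that the transform is locally unique. We determine how much of the guarantee survives at higher sparsity levels under local uniqueness alone. In dimension $n$ with sparsity $6\le s\le n/2$, the worst-case error after $t$ iterations decays like $t^{-1/\nu}$, where $\log\nu$ lies between $ns\,e^{-C\sqrt{\log s}}$ and $Cns$. In our examples this slow rate occurs from almost every nearby initialization. For $s$ above an absolute constant, the examples are perfectly conditioned sign matrices of polynomial size on which halving the error can take doubly exponentially many iterations. Linear convergence already fails at $s=3$.

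\medskip\noindent
Sparse representations, Transform learning, Alternating minimization, Lower bounds, \L ojasiewicz exponent, Progression-free sets.

\noindent 2020 Math Subject Classification: 68T05, 90C26, 14P10.
\end{abstract}

\section{Introduction}

A unitary sparsifying transform can be learned by alternating between thresholding and a singular value decomposition. Ravishankar, Ma, and Needell \cite{RMN} proved that this method converges locally and linearly to the transform that generated the data, provided a spectral quantity $q$ of the sparse coefficients is less than one. For coefficient matrices with orthonormal rows and two nonzeros per column, they showed that $q<1$ whenever no two rows have the same support. Two rows with the same support can be rotated into each other, so in that case linear convergence holds whenever local recovery is possible at all.

For more than two nonzeros, \cite{RMN} found no such simple form of the spectral condition. We ask how far their theorem can be extended to all data with a locally unique transform. Below we review related work, state the algorithm, and summarize the answer.

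\subsection{Background}

Convergence of the algorithm and its variants to critical points was studied in \cite{RB,BJS}. The closest result to ours is \cite{RMN}. Later recovery guarantees concern random coefficients. Liang et al.\ \cite{LZFZ} proved local linear convergence of a fixed-threshold variant for Bernoulli supports, and Ruetz and Schnass \cite{RS} analyzed alternating methods for general dictionaries. We know of no earlier bound on the worst-case convergence exponent under local uniqueness.

Rates of descent methods are governed by the \L ojasiewicz exponent \cite{AB}, the least $\vartheta$ for which $\|\grad f\|\ge c(f-\min f)^{\vartheta}$ near a minimizer. This exponent is small for several problems that resemble ours. It is $1/2$ for $\mathrm{tr}(\X^T\mathbf A\X\mathbf B)$ under orthogonality constraints \cite{LWS}. It is at most $3/4$ for quadratics on a sphere \cite{GLCY} and for two-factor matrix factorization \cite{JO}; deeper factorizations are treated in \cite{ERA}.

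For general polynomial systems, the classical source of bad exponents is a chain of squarings $x_{\mu}=x_{\mu-1}^2$ \cite[Example 1]{Kol}. Such chains also occur in linear sections of the $n\times n$ semidefinite cone, where the order of the error bound is at most $2^{n-1}$ \cite{Stu}, and they slow down alternating projections there \cite{DLW}. We use the same mechanism. The difficulty is that we may choose only a sparse data matrix, and nearly $ns$ squarings must fit into dimension $n$. To fit them we use the construction of Ruzsa and Szemer\'edi \cite{RSz}, based on Behrend's sets \cite{Beh}. The use of such sets to isolate independent products is familiar from fast matrix multiplication \cite{CW}.

\subsection{Unitary Operator Learning Formulation and Algorithm}

For data $\bP\in\R^{n\times N}$, the problem studied in \cite{RMN} is
\begin{equation}\label{eq:prob}
\min_{\W,\Z}\|\W\bP-\Z\|_F^2\quad\text{s.t.}\quad \W^T\W=\Id,\quad \|\Z_{(\cdot,j)}\|_0\le s\ \ \forall j .
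\end{equation}
Let $H_s$ keep the $s$ entries of largest magnitude in each column, and let $\polar(\X)$ be the orthogonal factor in a polar decomposition of $\X$.

\medskip\noindent\textbf{Algorithm 1.} Given a unitary $\W^0$, compute for $t=1,2,\dots$
\[
\Z^t=H_s(\W^{t-1}\bP),\qquad \W^t=\polar(\Z^t\bP^T).
\]
Each update minimizes \eqref{eq:prob} exactly in one variable.

\subsection{Contributions}

Our main contribution is a family of data sets on which Algorithm 1 converges to the true transform at the exact rate $t^{-1/(2m-2)}$, with $m=2^{\Omega(n)}$ for fixed $s\ge6$ and $m=2^{ns^{1-o(1)}}$ for growing $s$. We also prove that the error is always $O(t^{-1/3^{ns}})$ under local uniqueness, so the examples are close to the worst possible. For large $s$ their nonzero entries are scaled signs, as in one of the random models of \cite{RMN}. The slowdown therefore comes neither from ill-conditioning nor from small coefficients. Finally, a $4\times9$ example shows that the result of \cite{RMN} for $s=2$ fails at $s=3$.

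\subsection{Organization}

Section~\ref{sec:analysis} states and proves the bounds. Section~\ref{sec:example} gives the example with $s=3$, and Section~\ref{sec:concl} lists the remaining gaps. Two lemmas are proved in the appendices.

\section{Convergence Analysis}\label{sec:analysis}

We first fix notation and assumptions, then state the results, and then prove them.

\subsection{Notation}

All matrices are real, and $O(n)$ is the group of unitary $n\times n$ matrices. Coordinate vectors are $\e_i$, and $\sk(\X)=(\X-\X^T)/2$. A list of vectors is \emph{tight} if the sum of their outer products $\z\z^T$ is a multiple of $\Id$. As in \cite{RMN}, $\D_k\Z^*\tilde\D_k$ is obtained from $\Z^*$ by zeroing row $k$ and all columns outside the support of row $k$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants $c,C>0$ may change from line to line, and may depend on the data unless called absolute.

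\subsection{Assumptions}

The first four assumptions are those of \cite{RMN}. The last will replace $(A_3)$.
\begin{itemize}
\item[$(A_1)$] \textbf{Generative model:} $\W^*\bP=\Z^*$ with $\W^*\in O(n)$ and $\|\bP\|_2=1$.
\item[$(A_2)$] \textbf{Sparsity:} every column of $\Z^*$ has exactly $s$ nonzeros.
\item[$(A_3)$] \textbf{Spectral property:} $q:=\kappa^4\max_k\|\D_k\Z^*\tilde\D_k\|_2<1$, where $\kappa$ is the condition number of $\Z^*$.
\item[$(A_4)$] \textbf{Orthogonal coefficients:} $\Z^*\Z^{*T}=\Id$.
\item[$(U)$] \textbf{Local uniqueness:} $\Z^*$ has rank $n$, and in some neighborhood of $\W^*$ no other $\W\in O(n)$ makes all columns of $\W\bP$ $s$-sparse.
\end{itemize}
Full rank is already implicit in $(A_3)$. Given full rank, every exact sparsifying transform is a fixed point of Algorithm 1. Hence $(U)$ is necessary for convergence to $\W^*$ from all nearby initializations.

We say that the data have \emph{order $m$}, for an integer $m\ge2$, if $(A_1)$, $(A_2)$, $(A_4)$, and $(U)$ hold and $\W^*$ has a neighborhood in $O(n)$ with the following properties. Algorithm 1 converges to $\W^*$ from every $\W^0$ in it, and for Haar-almost every such $\W^0$,
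\begin{equation}\label{eq:order}
\|\W^t-\W^*\|_F\asymp t^{-1/(2m-2)}\qquad(t\to\infty).
\end{equation}
The constants in \eqref{eq:order} may depend on $\W^0$.

\subsection{Results}

Theorem~\ref{thm:upper} gives the guarantee that survives without $(A_3)$. Theorems~\ref{thm:six} and \ref{thm:signs} show that it cannot be improved by much.

\subsubsection{Main Results}

\begin{theorem}\label{thm:upper}
Under $(A_1)$, $(A_2)$, and $(U)$, there are $\epsilon,C>0$ such that $\|\W^0-\W^*\|_F\le\epsilon$ implies
\[
\|\W^t-\W^*\|_F\le C\,t^{-1/(3^{ns}-1)}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:six}
For every $s\ge6$ and $n\ge s+9$, there are data of order $m=2^{\lfloor (n-s-1)/2\rfloor-1}$.
\end{theorem}

For instance, at the values $n=50$ and $s=10$ used in the experiments of \cite{RMN}, the error can decay like $t^{-1/524286}$. The next theorem gains almost a factor of $s$ in $\log m$ and uses only signs.

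\begin{theorem}\label{thm:signs}
There is an absolute constant $C$ such that, whenever $1500\le s\le n/2$, there are data of order $m$ with
\[
\log_2 m\ge ns\,e^{-C\sqrt{\log s}},
\]
with $N\le Cn^6$, and with every nonzero entry of $\Z^*$ equal to $\pm\sqrt{n/(sN)}$.
\end{theorem}

\begin{remark}
Under $(A_4)$ one always has $q\le1$, and all our examples have $q=1$. They miss $(A_3)$ only through the strictness of the inequality. In Theorem~\ref{thm:signs}, the support recovery radius $\epsilon_1$ of \cite[Proposition 2]{RMN} takes its largest possible value $1/(2\sqrt s)$.
\end{remark}

\subsubsection{Convergence Rate}

Let $\nu(n,s)$ be the infimum of all $\nu>0$ such that, for all data satisfying $(A_1)$, $(A_2)$, and $(U)$, the error is $O(t^{-1/\nu})$ from all sufficiently close initializations. Using Theorem~\ref{thm:six} for $s<1500$ and Theorem~\ref{thm:signs} otherwise, together with Theorem~\ref{thm:upper}, gives the following.

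\begin{corollary}\label{cor}
There is an absolute constant $C$ such that for $n\ge18$ and $6\le s\le n/2$,
\[
ns\,e^{-C\sqrt{\log s}}\ \le\ \log_2\nu(n,s)\ \le\ ns\log_23 .
\]
Thus $\nu(n,s)=2^{\Theta(n)}$ for fixed $s\ge6$, and $\nu(n,s)=2^{n^{2-o(1)}}$ for $s$ proportional to $n$.
\end{corollary}

Linear convergence is lost immediately after the case covered by \cite[Corollary 2.3]{RMN}.

\begin{proposition}\label{prop:three}
For $n=4$ and $s=3$, there are data of order $2$ in which no two rows of $\Z^*$ have the same support.
\end{proposition}

\subsubsection{Iteration Counts and Noise}

The next statement has no data-dependent constants.

\begin{proposition}\label{prop:finite}
For the data of Theorem~\ref{thm:signs} and every $0<\epsilon\le1/4$, there is $\W^0\in O(n)$ with $\|\W^0-\W^*\|_F=\epsilon$ such that:
\begin{itemize}
\item[(i)] $\|\W^t-\W^*\|_F\ge\epsilon/2$ for all $t\le(3\epsilon)^{1-m}/12$;
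\item[(ii)] $\W^0\tilde\bP$ has $s$-sparse columns for some $\tilde\bP$ with $\|\tilde\bP-\bP\|_F\le(3\epsilon)^m$.
\end{itemize}
\end{proposition}

Part (ii) limits every method. The matrix $\tilde\bP$ is both noiseless data for $\W^0$ and slightly noisy data for $\W^*$. So no estimator can guarantee an error below $\epsilon/2$ at the doubly exponentially small noise level $(3\epsilon)^m$. Under $(A_3)$, by contrast, \cite[Remark 2]{RMN} states an error bound proportional to the noise.

\subsection{Proofs of Theorems and Proposition~\ref{prop:finite}}

Replacing $\W$ by $\W\W^{*T}$, we assume $\W^*=\Id$ and $\bP=\Z^*$. Let $\A(\X)$ be $\X\Z^*$ with all entries on the support of $\Z^*$ set to zero, and put
\[
f(\W)=\tfrac12\|\A(\W)\|_F^2 .
\]
The Euclidean gradient is $\nabla f(\W)=\A(\W)\Z^{*T}$, and the gradient on $O(n)$ is $\grad f(\W)=\sk(\nabla f(\W)\W^T)\W$. By $(A_2)$, near $\Id$ we have $H_s(\W\Z^*)=\W\Z^*-\A(\W)$. For full-rank data, $(U)$ therefore says that $\Id$ is an isolated zero of $f$ on $O(n)$. We write $\Phi$ for the map $\W^{t-1}\mapsto\W^t$.

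\subsubsection{Proof of Theorem~\ref{thm:upper}}

We use two published inequalities, each valid near $0\in\R^D$ for some $c>0$.
\begin{itemize}
\item[(BL)] If $g$ is real analytic and $g(0)=0$, then $\|\mathbf x\|\,\|\nabla g(\mathbf x)\|\ge c|g(\mathbf x)|$ \cite{BL}.
\item[(G)] If a polynomial $g$ of degree $k$ has a strict local minimum $g(0)=0$, then $g(\mathbf x)\ge c\|\mathbf x\|^{(k-1)^D+1}$ \cite{Gwo}; see also \cite[Theorem 2]{Kol}.
\end{itemize}
The first lemma is a standard \L ojasiewicz argument, as in \cite{AB}.

\begin{lemma}[Growth gives a rate]\label{lem:rate}
Assume $(A_1)$, $(A_2)$, and $\kappa<\infty$. Suppose $f(\W)\ge c\|\W-\Id\|_F^\alpha$ on $O(n)$ near $\Id$, with $\alpha>2$. Then iterates that start close enough to $\Id$ stay in any prescribed neighborhood of $\Id$, and $\|\W^t-\Id\|_F\le Ct^{-1/(\alpha-2)}$.
\end{lemma}

\begin{proof}
Fix $\W$ near $\Id$, and let $\Y=\W\Z^*-\A(\W)$ and $g(\V)=\frac12\|\V\Z^*-\Y\|_F^2$. Then $g\ge f$, the two functions have the same value and gradient at $\W$, and $\Phi(\W)$ minimizes $g$ on $O(n)$. The triangle inequality through $\Y$ gives
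\begin{equation}\label{eq:step}
\|\Phi(\W)-\W\|_F\le2\kappa\|\A(\W)\|_F .
\end{equation}
On $O(n)$, $g(\V)$ is a constant minus $\langle\V,\Y\Z^{*T}\rangle$, and $\|\Y\Z^{*T}\|_2\le2$. Write $\grad f(\W)=\K\W$. The function $\eta\mapsto g(e^{-\eta\K}\W)$ has slope $-\|\K\|_F^2$ at zero and second derivative at most $2\|\K\|_F^2$. Taking $\eta=1/2$ yields
\begin{equation}\label{eq:descent}
f(\Phi(\W))\le f(\W)-\tfrac14\|\grad f(\W)\|_F^2 .
\end{equation}

Let all these bounds hold within distance $r_0$ of $\Id$, and let $\delta$ be small. If $\|\W-\Id\|_F\le r_0/2$ and $f(\W)\le\delta$, then \eqref{eq:step} puts $\Phi(\W)$ within $r_0$ of $\Id$. By \eqref{eq:descent} and the growth bound, it is then within $(\delta/c)^{1/\alpha}\le r_0/2$. By induction the iterates stay in this ball.

The growth bound and (BL), applied in an analytic chart, give $\|\grad f\|_F\ge cf^{1-1/\alpha}$. Thus $f_t=f(\W^t)$ satisfies $f_{t+1}\le f_t-cf_t^{1+\theta}$ with $\theta=1-2/\alpha$. Unless $f_{t+1}=0$, this implies $f_{t+1}^{-\theta}\ge f_t^{-\theta}+c\theta$. So $f_t\le Ct^{-1/\theta}$, and the growth bound finishes the proof.
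\end{proof}

The space $\ker\A$ contains $\Id$. It has dimension at most $ns$, because $\X\in\ker\A$ is determined by its values on $n$ independent columns of $\Z^*$, and each value lies in a fixed space of dimension $s$. By $(U)$, the quartic
\[
g(\E)=\|(\Id+\E)^T(\Id+\E)-\Id\|_F^2,\qquad \E\in\ker\A,
\]
has a strict local minimum at zero. By (G), $g(\E)\ge c\|\E\|_F^\alpha$ near zero with $\alpha=3^{ns}+1$.

For $\W\in O(n)$ near $\Id$, let $\E$ be the orthogonal projection of $\W-\Id$ onto $\ker\A$. Then $\|\W-\Id-\E\|_F\le C\|\A(\W)\|_F$. Since $\W$ is unitary, $g(\E)\le Cf(\W)$. Hence $\|\W-\Id\|_F\le Cf(\W)^{1/\alpha}$, and Lemma~\ref{lem:rate} applies. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:six}}

All our examples follow one plan. Most columns confine the transform to a curve, and the remaining columns rule out motion along that curve only at order $m$. The lemma below, proved in Appendix~\ref{app:curve}, turns this into an exact rate. Its growth estimate parallels the relation between higher-order rigidity and energy for frameworks with a single infinitesimal flex \cite{GHT}.

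\begin{lemma}[A slow curve]\label{lem:curve}
Assume $(A_2)$ and $(A_4)$. Split the columns of $\Z^*$ into two sets, and split $\A=(\A_0,\A_1)$ accordingly. Let $\Ga(\tau)$ be an analytic curve in $O(n)$ with $\Ga(0)=\Id$ and $\Ga'(0)\ne0$, and let $m\ge2$. Suppose that:
\begin{itemize}
\item[(a)] $\A_0(\Ga(\tau))=0$ for all small $\tau$;
\item[(b)] every skew-symmetric $\K$ with $\A_0(\K)=0$ is a multiple of $\Ga'(0)$;
\item[(c)] $\|\A_1(\Ga(\tau))\|_F\asymp|\tau|^m$ as $\tau\to0$.
\end{itemize}
Then the data have order $m$, and $q=1$.
\end{lemma}

To reach sparsity exactly $s$, we pad columns using more than $s$ \emph{auxiliary} coordinates arranged on a cycle. An \emph{arc} is a set of $s$ consecutive auxiliary coordinates. We use the following observation twice.
\begin{itemize}
\item[(P)] Suppose that for every arc, the columns of $\A_0$ with that support span its coordinate subspace. Then every skew-symmetric $\K$ with $\A_0(\K)=0$ has zero auxiliary rows and columns.
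\end{itemize}
Indeed, $\K$ preserves the subspace of each arc. Each auxiliary axis is an intersection of such subspaces, so $\K$ preserves it and, being skew-symmetric, annihilates it.

\paragraph{The curve.}
Let $L=\lfloor(n-s-1)/2\rfloor\ge4$. Arrange $2L$ coordinates in pairs $\{\e_\ell^+,\e_\ell^-\}$, with $\ell$ taken modulo $L$. The other $n-2L>s$ coordinates are auxiliary. Put
\[
\bu_\ell=\frac{\e_\ell^++\e_\ell^-}{\sqrt2},\qquad
\bv_{\ell+1}=\frac{\e_\ell^+-\e_\ell^-}{\sqrt2},\qquad
B_\ell=\spn(\bu_\ell,\bv_\ell).
\]
We use two staggered layers of rotations, as in \cite{CMV}. The map $\mathbf R(\theta,\phi)$ first rotates each plane $B_\ell$, sending $\bv_\ell$ to $\cos\theta_\ell\,\bv_\ell+\sin\theta_\ell\,\bu_\ell$. It then rotates each coordinate pair $\ell$ by $\phi_\ell$. It fixes the auxiliary coordinates and maps $B_\ell\oplus B_{\ell+1}$ into the span of pairs $\ell-1,\ell,\ell+1$.

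Consider
\[
\z_\ell^\pm=\bu_\ell\pm(\bv_\ell+\bv_{\ell+1}-\bu_{\ell+1})\in B_\ell\oplus B_{\ell+1}.
\]
This vector has full support on pairs $\ell-1$ and $\ell+1$, and equals $\sqrt2\,\e_\ell^\pm$ on pair $\ell$. After the first layer, its part on pair $\ell$ is
\[
(\cos\theta_\ell\pm\sin\theta_\ell)\bu_\ell\pm(\cos\theta_{\ell+1}+\sin\theta_{\ell+1})\bv_{\ell+1}.
\]
The second layer preserves the inner product of these two parts, which is
\begin{equation}\label{eq:inner}
-2\sin^2\theta_\ell-\sin2\theta_{\ell+1}.
\end{equation}
Set $\theta_1=\tau$, and for $1\le\ell<L$ let $\theta_{\ell+1}$ be the small angle that makes \eqref{eq:inner} vanish. Then $|\theta_L|\asymp|\tau|^{m}$ with $m=2^{L-1}$. For each $\ell$, let $\phi_\ell$ be the small angle for which $\mathbf R\z_\ell^+$ has no $\e_\ell^-$ component. By orthogonality, $\mathbf R\z_\ell^-$ has no $\e_\ell^+$ component when $\ell<L$. Call the resulting analytic curve $\Ga(\tau)$.

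\paragraph{The columns.}
For $\ell<L$, take the two columns $\z_\ell^\pm/5$. For $\ell=L$, take $\z_L^+/5$ and $\bv_L/5$. For each $\ell$, the two outer products have a sum of norm less than $1/2$. Subtracting this sum from half the projector onto $B_\ell\oplus B_{\ell+1}$ leaves a positive definite operator on that space. Apply its square root to a generic orthonormal basis, and add the four resulting vectors as columns. They span the space, and each has full support on pairs $\ell-1,\ell,\ell+1$. The outer products of all columns so far sum to the identity on the first $2L$ coordinates.

Replace each column $\z$ by the two columns $(\z\pm\bzeta)/\sqrt2$, where $\bzeta$ has $s-\|\z\|_0$ sufficiently small nonzero entries in one fixed arc. For each arc, factor $1/s$ times its projector into $s$ vectors with full support on the arc, in the same way as above. For the fixed arc, subtract $\sum\bzeta\bzeta^T$ before factoring. With these columns added, $(A_2)$ and $(A_4)$ hold.

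Let $\A_1$ consist of the two columns obtained from $\bv_L$. Condition (a) holds by construction. Condition (c) holds because $\Ga(\tau)\bv_L$ has norm $|\sin\theta_L|$ outside the support of $\bv_L$.

For (b), first apply (P). The spanning columns for $B_{\ell-1}\oplus B_\ell$ and $B_\ell\oplus B_{\ell+1}$ then give, since $L\ge4$,
\[
\K B_\ell\subseteq\spn(\bu_{\ell-1},\bv_\ell,\bu_\ell,\bv_{\ell+1}).
\]
By skew-symmetry, $\K$ couples only neighbors in the cyclic sequence $\bv_1,\bu_1,\bv_2,\bu_2,\dots$. So $\K$ is the derivative of $\mathbf R$ at zero in some direction $(\dot\theta,\dot\phi)$. For $\ell<L$, the columns $\z_\ell^\pm$ force the derivative of \eqref{eq:inner} to vanish, which gives $\dot\theta_{\ell+1}=0$. The columns $\z_\ell^+$ determine $\dot\phi$ from $\dot\theta$. Only $\dot\theta_1$ is free, so Lemma~\ref{lem:curve} applies. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:signs}}

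The preceding construction spends two coordinates per squaring. We now build a block tridiagonal unitary matrix in which each block of size $b$ performs $b^{2-o(1)}$ squarings. We then find sign data that enforce its structure. Put
\[
r=\lfloor s/500\rfloor\ge3,\qquad b=4(4r+1),\qquad L=\lfloor3n/s\rfloor\ge6,\qquad d=bL .
\]
Then $24b<s$, and so $n-4d>n/2\ge s$.

Behrend's theorem \cite{Beh} gives a set $S\subseteq\{1,\dots,\lfloor r/3\rfloor\}$ without three-term progressions and with $|S|\ge re^{-C\sqrt{\log r}}$, for an absolute $C$. Following \cite{RSz}, list the triples $(i,i+2\delta,i+\delta)$, for $1\le i\le r/3$ and $\delta\in S$, as $(i_\mu,j_\mu,k_\mu)$, $\mu=1,\dots,M$. Order them so that $j_\mu$ is nondecreasing. They satisfy
\begin{equation}\label{eq:RS}
i_{\mu'}=i_\mu,\quad j_{\mu''}=j_\mu,\quad k_{\mu'}=k_{\mu''}
\quad\Longrightarrow\quad\mu=\mu'=\mu'',
\end{equation}
because the hypotheses give $2\delta=\delta'+\delta''$. Set $m=2^{LM}$. Then $\log_2m\ge ns\,e^{-C\sqrt{\log s}}$ for an absolute $C$.

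A \emph{relation} of a matrix curve $\U(\tau)$ is an identity in $\tau$ of the form $U_{ik}=0$ or $U_{ik}=\pm U_{il}$, with $i,k,l$ distinct. In the second form we require that the entries not vanish identically.

\begin{lemma}[Many squarings in a unitary matrix]\label{lem:squarings}
There is an analytic curve $\U(\tau)$ in $O(d)$ with $\U(0)=\Id$, block tridiagonal with blocks of size $b$, such that:
\begin{itemize}
\item[(i)] the skew-symmetric matrices satisfying all relations of $\U$ are the multiples of $\U'(0)\ne0$;
\item[(ii)] one off-diagonal entry in the last diagonal block equals $-\tau^m/\sqrt{16+4\tau^{2m}}$;
\item[(iii)] for each $0<\epsilon\le1/4$, we have $\|\U(\tau)-\Id\|_F=\epsilon$ for some $0<\tau\le3\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{One block.} Divide the $b$ coordinates into $4r+1$ \emph{cells} of size four. The cells form three layers,
\[
\mathcal V_1=\{\ca_1,\dots,\ca_r\},\quad
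\mathcal V_2=\{\cb_1,\dots,\cb_r\},\quad
\mathcal V_3=\{\cp_0,\dots,\cp_r,\cc_1,\dots,\cc_r\}.
\]
Order each layer, with $\cp_0$ and $\cp_r$ first in $\mathcal V_3$. The first coordinate of a cell $v$ is its \emph{lead}, with coordinate vector $\e(v)$. Let $\h_0=(1,1,1,1)^T,\h_1,\h_2,\h_3$ be orthogonal sign vectors with first entry $1$. Write $\h_a(v)$ for $\h_a$ placed in cell $v$.

Given $x_0$, let $x_\mu=x_{\mu-1}^2$. Let $M_j$ count the triples with $j_\mu\le j$, so that $M_0=0$ and $M_r=M$. Define $\X\in\R^{\mathcal V_1\times\mathcal V_3}$ and $\Y\in\R^{\mathcal V_2\times\mathcal V_3}$ by
\[
\X(\ca_{i_\mu},\cc_{k_\mu})=\Y(\cb_{j_\mu},\cc_{k_\mu})=x_{\mu-1},\qquad
\Y(\cb_j,\cp_{j-1})=x_{M_{j-1}},\qquad \Y(\cb_j,\cp_j)=x_{M_j},
\]
with zeros elsewhere. By \eqref{eq:RS}, no entry is assigned twice, and
\begin{equation}\label{eq:square}
(\Y\X^T)(\cb_{j_\mu},\ca_{i_\mu})=x_{\mu-1}^2=x_\mu .
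\end{equation}
Thus one matrix product performs all $M$ squarings. The cells $\cp_j$ serve to pass a value from one row of $\Y$ to the next.

For strictly lower triangular matrices $\G_1,\G_2,\G_3$ to be chosen, put
\[
(c_{vw})=\begin{pmatrix}\G_1&0&\X\\-\Y\X^T&\G_2&\Y\\-\X^T&-\Y^T&\G_3\end{pmatrix},
\qquad
\brho_v=4\e(v)+\sum_{w}c_{vw}\,\h_{a(v,w)}(w).
\]
Here $a(v,w)=0$ if $v,w$ lie in the same layer, $a(v,w)=2$ on $\mathcal V_2\times\mathcal V_1$, and $a(v,w)=1$ otherwise. For $v\ne w$,
\begin{equation}\label{eq:gram}
\tfrac14\langle\brho_v,\brho_w\rangle=c_{vw}+c_{wv}+\sum_{u:\,a(v,u)=a(w,u)}c_{vu}c_{wu}.
\end{equation}
If $v\in\mathcal V_1$ and $w\in\mathcal V_2$, the sum equals $(\Y\X^T)(w,v)$ and cancels $c_{wv}$, while $c_{vw}=0$. If exactly one of $v,w$ lies in $\mathcal V_3$, the sum is zero and $c_{vw}=-c_{wv}$. If $w<v$ lie in one layer, then $c_{wv}=0$, and only cells $u<w$ of that layer contribute to the sum. We can therefore choose the entries $c_{vw}$ of $\G_1,\G_2,\G_3$ in lexicographic order so that \eqref{eq:gram} vanishes. The vectors $\brho_v$ are now mutually orthogonal and polynomial in $x_0$. Our ordering gives
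\begin{equation}\label{eq:ports}
\brho_{\cp_0}=4\e(\cp_0)-x_0\h_1(\cb_1),\qquad
\brho_{\cp_r}=4\e(\cp_r)-x_M\h_1(\cb_r).
\end{equation}

Use the normalized $\brho_v$ as the lead rows of the block. Obtain the other rows by continuing the Gram--Schmidt process with the non-lead coordinate vectors in increasing order. The block is unitary, is analytic near $x_0=0$, and equals $\Id$ there. Its submatrix on the non-lead coordinates is upper triangular.

\emph{Joining the blocks.} In block $\ell=1,\dots,L$, take $x_0=\tau^{2^{(\ell-1)M}}$. The last value $x=x_M$ of one block is then the first value of the next, whose cells we mark with primes. By \eqref{eq:ports}, $\brho_{\cp_r}$ and $\brho_{\cp_0'}$ have equal length. Replace these two rows by the normalizations of
\[
\brho_{\cp_r}+\tfrac x4\brho_{\cp_0'}\qquad\text{and}\qquad
\brho_{\cp_0'}-\tfrac x4\brho_{\cp_r}.
\]
This is a plane rotation of the two rows. Doing it at all $L-1$ junctions defines $\U(\tau)$. Row $\cp_r$ of the last block gives (ii).

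\emph{Proof of (i).} The matrix $\U'(0)$ is skew-symmetric and satisfies the relations. Its entry between the leads of $\cp_0$ and $\cb_1$ in the first block is $-1/4$. It suffices to show that a skew-symmetric $\K$ that satisfies the relations and vanishes at this entry is zero.

Write $K_{vw}$ and $U_{vw}$ for entries between leads. If either $U_{vw}$ or $U_{wv}$ vanishes identically, then $K_{vw}=0$. This covers every pair $\{\ca_i,\cb_j\}$, and leaves only the pairs
\begin{equation}\label{eq:pairs}
\{\ca_{i_\mu},\cc_{k_\mu}\},\quad\{\cb_{j_\mu},\cc_{k_\mu}\},\quad
\{\cp_{j-1},\cb_j\},\quad\{\cb_j,\cp_j\},\quad\{\cp_r,\cp_0'\}.
\end{equation}
Call the sequence $\cp_0,\cb_1,\cp_1,\dots,\cb_r,\cp_r,\cp_0',\cb_1',\dots$ the \emph{spine}, and order all $LM$ triples block by block. To each value $x_\mu$ with $\mu\ge1$, attach the following walk. It starts with $\ca_{i_\mu},\cb_{j_\mu}$, follows the spine to the $\cb$-cell of the next triple (possibly taking no step), and then visits that triple's $\cc$-cell and $\ca$-cell. The walk for the very last value stops at the end of the spine. The walk for $\tau$ starts at the beginning of the spine and goes to the first triple in the same way. These walks cover all pairs in \eqref{eq:pairs}.

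At an interior cell of the walk for a value $x$, the unnormalized row has entries $\pm x$ at the leads of both neighbors. This follows from the definitions, with \eqref{eq:square} used at the first step. The relations and skew-symmetry thus make $|K_{vw}|$ constant along each walk. Every walk begins with a pair on which $\K$ is known to vanish. Hence all entries of $\K$ between leads vanish.

In a lead row of $\U$, each non-lead entry is either zero or, up to sign, an off-diagonal lead entry of that row. So the lead rows of $\K$ vanish, and therefore so do its lead columns. The remaining submatrix is triangular and skew-symmetric, hence zero.

\emph{Proof of (iii).} The lead rows are continuous for all $\tau$. The other rows are analytic on $[0,\tau_0)$, where $\tau_0\le\infty$ is the first positive value at which the submatrix on the leads is singular. A singular matrix has distance at least one from $\Id$. So if $\tau_0\le3\epsilon$, the value $\epsilon$ is attained before $\tau_0$. Otherwise, at $\tau=3\epsilon$ the first row in \eqref{eq:ports} gives $\|\U(\tau)-\Id\|_F\ge2\tau/\sqrt{20}\ge\epsilon$, and continuity applies again.
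\end{proof}

\paragraph{Lifting the curve.}
We want a data column for each relation. The obstacle is that a column whose nonzero entries move into new positions imposes unwanted equations there. We avoid this by filling those positions with vectors that the curve does not move.

Replace each coordinate $i\le d$ by a \emph{group} of four coordinates of $\R^n$, with indicator vector $\mathbf 1_i$. The remaining $n_0=n-4d>s$ coordinates are auxiliary. Let $\J$ have the orthonormal columns $\mathbf 1_i/2$, and let $\bar\z\in\R^d$ be the vector of group means of $\z$. Define $\Ga(\tau)=\Id+\J(\U(\tau)-\Id)\J^T\in O(n)$, so that
\begin{equation}\label{eq:lift}
\Ga(\tau)\z=\z+\sum_{i=1}^d\big((\U(\tau)-\Id)\bar\z\big)_i\,\mathbf 1_i .
\end{equation}

A \emph{window} consists of five cyclically consecutive blocks, and its \emph{core} is the middle three. A \emph{window column} equals some $\pm\h_a$ on each group of a window, with $a\ne0$ outside the core. It vanishes on all other groups and has exactly $s-20b$ nonzero auxiliary entries, each $\pm1$. An \emph{auxiliary column} is a sign vector supported on $s$ auxiliary coordinates.

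Both kinds have exactly $s$ nonzeros. For a window column, $\bar\z$ is supported in the core, so $(\U-\Id)\bar\z$ is supported in the window. By \eqref{eq:lift}, $\Ga(\tau)$ creates no new nonzeros in columns of either kind. The next lemma is proved in Appendix~\ref{app:tight}.

\begin{lemma}[Tight lists]\label{lem:tight}
Any window column and any auxiliary column lie together in a tight list of at most $40sn^2$ window and auxiliary columns. For each cyclic shift of the support of the given auxiliary column, the list contains columns spanning that coordinate subspace.
\end{lemma}

\paragraph{The columns.}
Start with one list from Lemma~\ref{lem:tight} whose auxiliary column is supported on an arc. Write each relation of $\U$ as $(\U\y)_i=0$, where $\y=\e_k$ or $\y=\e_k\pm\e_l$, and $y_i=0$. Add the trivial equation with $\y=0$ for every $i$. Also add one \emph{final equation}, which states that the entry in Lemma~\ref{lem:squarings}(ii) is zero.

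For each equation, choose a window whose core contains the support of $\y$. This is possible because $\U$ is block tridiagonal. For the trivial equations and the final one, choose a window that contains $i$.

If $i$ is outside the window, add a tight list containing a window column with group means $\y$. This column vanishes on group $i$.

If $i$ is inside the window, do the following for each of the six pairs $\{p,p'\}$ of coordinates in group $i$. Put $\bbeta=\e_p-\e_{p'}$. Choose $\z$ with zeros at $p,p'$ and entries $1,-1$ on the rest of the group, such that $\z\pm\bbeta$ are window columns with group means $\y$. This is possible because every sign vector in $\R^4$ with sum zero is one of $\pm\h_1,\pm\h_2,\pm\h_3$. Let $\bbeta'$ be a sum of two auxiliary coordinate vectors outside the support of $\z$. Choose $\bzeta$, with support disjoint from that of $\bbeta'$, so that $\bzeta\pm\bbeta'$ are auxiliary columns. Add two tight lists that together contain these four columns, and make the exchange
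\[
\{\z\pm\bbeta,\ \bzeta\pm\bbeta'\}\ \longrightarrow\ \{\z\pm\bbeta',\ \bzeta\pm\bbeta\}.
\]
The sum of outer products does not change, and all four new columns have exactly $s$ nonzero entries, each $\pm1$.

There are $O(n^3)$ equations, so we obtain a tight list of $N=O(n^6)$ sign vectors. Scaling by $\sqrt{n/(sN)}$ gives a matrix $\Z^*$ satisfying $(A_2)$ and $(A_4)$.

\paragraph{Verification.}
Let $\A_1$ consist of the twelve columns $\z\pm\bbeta'$ of the final equation. By \eqref{eq:lift}, $\Ga(\tau)$ fixes every column $\bzeta\pm\bbeta$. In a column $\z\pm\bbeta'$, it can create new entries only at $p$ and $p'$, and both equal $(\U(\tau)\y)_i$. This proves (a). With Lemma~\ref{lem:squarings}(ii), it also proves (c) and gives
\begin{equation}\label{eq:residual}
\|\A(\Ga(\tau))\|_F=\sqrt{\frac{24n}{sN}}\,\frac{|\tau|^m}{\sqrt{16+4\tau^{2m}}}\le|\tau|^m .
\end{equation}

For (b), let $\K$ be skew-symmetric with $\A_0(\K)=0$. By (P), its auxiliary rows and columns vanish. The columns $\bzeta\pm\bbeta$ then give $K_{kp}=K_{kp'}$ whenever $p,p'$ share a group and $k\ne p,p'$. If $k$ lies in that group too, then
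\[
K_{kp}=K_{kp'}=-K_{p'k}=-K_{p'p}=K_{pp'}=K_{pk}=-K_{kp}.
\]
So $\K$ vanishes within each group. Between two groups it is constant along rows, and by skew-symmetry along columns. Hence $\K=\J\tilde\K\J^T$ with $\tilde\K$ skew-symmetric.

For every relation $(\U\y)_i=0$, some column of $\A_0$ has group means proportional to $\y$ and a zero in group $i$. This forces $(\tilde\K\y)_i=0$. By Lemma~\ref{lem:squarings}(i), $\K$ is a multiple of $\Ga'(0)$, and Lemma~\ref{lem:curve} applies. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:finite}}

Take $\tau$ from Lemma~\ref{lem:squarings}(iii), and let $\W^0=\Ga(\tau)$. Then $\|\W^0-\Id\|_F=\epsilon$, and $\delta:=\|\A(\W^0)\|_F\le(3\epsilon)^m$ by \eqref{eq:residual}. The matrix $\W^0\Z^*-\A(\W^0)$ has $s$-sparse columns, so $\tilde\bP=\Z^*-(\W^0)^T\A(\W^0)$ proves (ii).

For the same reason, $\|\W^0\Z^*-\Z^1\|_F\le\delta$. No update increases the objective, so $(A_4)$ gives
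\[
\|\W^t-\W^{t-1}\|_F\le\|\W^t\Z^*-\Z^t\|_F+\|\W^{t-1}\Z^*-\Z^t\|_F\le2\delta .
\]
Thus $\|\W^t-\Id\|_F\ge\epsilon-2t(3\epsilon)^m$, which proves (i). \hfill$\square$

\section{An Example with Three Nonzeros}\label{sec:example}

We prove Proposition~\ref{prop:three}. With $\lambda=\sqrt{5/3}$, let
\[
\Z^*=\frac1{\sqrt{10}}
\begin{pmatrix}
1&1&0&0&1&1&-\sqrt2&\sqrt2&\sqrt2\\
1&1&1&1&0&0&\sqrt2&-\sqrt2&\sqrt2\\
0&0&1&1&1&1&\sqrt2&\sqrt2&-\sqrt2\\
\lambda&-\lambda&\lambda&-\lambda&\lambda&-\lambda&0&0&0
\end{pmatrix}.
\]
The rows are orthonormal with distinct supports, and each column has three nonzeros. Let $\A_1$ consist of columns five and six.

The last three columns span the first three coordinates. So a skew-symmetric $\K$ with $\A_0(\K)=0$ has zero fourth row and column. The first four columns then give $K_{12}=K_{23}=K_{31}$, which leaves one dimension.

On rotations of the first three coordinates, the equations $W_{31}+W_{32}=0$ and $W_{12}+W_{13}=0$ have independent differentials at $\Id$. They define an analytic curve $\Ga(\tau)$ satisfying (a) and (b). Its rotation angle satisfies $|\theta|\asymp|\tau|$, and its unit axis $\mathbf w$ tends to $\pm(1,1,1)/\sqrt3$. Along the curve, Rodrigues' formula gives
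\[
W_{21}+W_{23}=\sum_{i\ne k}W_{ik}=(1-\cos\theta)\big((w_1+w_2+w_3)^2-1\big)\asymp\tau^2 .
\]
This is (c) with $m=2$. By Lemma~\ref{lem:curve}, the error decays like $t^{-1/2}$ from almost every nearby initialization. \hfill$\square$

\section{Conclusion}\label{sec:concl}

When the spectral assumption of \cite{RMN} is weakened to local uniqueness, Algorithm 1 still recovers the transform, but the best general rate is $t^{-1/\nu}$ with $\log\nu=ns^{1-o(1)}$. Perfect conditioning and coefficients of equal magnitude do not improve this. These are worst-case statements about specially built data, and they are consistent with the linear rates known for typical random data. The uniqueness we prove for the examples is local only.

Two gaps remain. We have not determined $\nu(n,s)$ for $s=3,4,5$. For growing $s$, our bounds on $\log\nu$ differ by a factor $e^{O(\sqrt{\log s})}$. Its growth comes entirely from Behrend's construction, and we do not know whether it can be removed.

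\appendix

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

\emph{Growth and the upper bound.} Choose analytic coordinates $(\tau,\xi)$ on $O(n)$ in which the curve is $\xi=0$. By (a), $\A_0(\W)=\mathcal M(\tau,\xi)\xi$ for a continuous family of linear maps $\mathcal M$. By (b), $\mathcal M(0,0)$ is injective. So $\|\A_0(\W)\|_F\asymp\|\xi\|$. Also $\A_1(\W)=\A_1(\Ga(\tau))+O(\|\xi\|)$. With (c), this gives
\begin{equation}\label{eq:growth}
f\asymp\|\xi\|^2+|\tau|^{2m}.
\end{equation}
Hence $(U)$ holds. Lemma~\ref{lem:rate} with $\alpha=2m$ gives convergence and the upper bound in \eqref{eq:order}.

Since $m\ge2$, we have $\A(\Ga'(0))=0$. If $\mathbf k$ is a nonzero row of $\Ga'(0)$, with index $k$, then $\mathbf k\D_k\Z^*\tilde\D_k=\mathbf k\Z^*$. This has the same norm as $\mathbf k$, so $q=1$.

\emph{Coordinates for the iteration.} By $(A_4)$, $\Phi(\W)=\polar(\Id-\nabla f(\W)\W^T)\W$ near $\Id$. The map $\polar$ is analytic near $\Id$, has derivative $\sk$ there, and equals $\Id$ on nearby symmetric matrices. It follows that
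\begin{equation}\label{eq:move}
\|\Phi(\W)-\W\|_F\le C\|\grad f(\W)\|_F .
\end{equation}
It also follows that $D\Phi(\Id)$ is the self-adjoint operator on skew-symmetric matrices with quadratic form $\|\K\|_F^2-\|\A(\K)\|_F^2\ge0$.

Write $\W=e^{\K}$ and $\K=(x,\y)$, where $x$ is the coordinate along $\Ga'(0)$ and $\y$ is orthogonal to it. By (b), $D\Phi(0)=\mathrm{diag}(1,\mathbf B)$ with $\sigma:=\|\mathbf B\|_2<1$. The Hessian of $f$ at zero is the form $\|\A(\K)\|_F^2$, whose kernel is the $x$-axis. Thus $\partial_{\y}f=0$ defines an analytic function $\y=\psi(x)$ with $\psi(0)=\psi'(0)=0$. Replace $\y$ by $\y-\psi(x)$, which leaves $D\Phi(0)$ unchanged.

Now $f(x,0)$ is the minimum of $f(x,\cdot)$ near zero. By \eqref{eq:growth}, and by comparison with the point of $\Ga$ having the same $x$, we have $f(x,0)\asymp x^{2m}$. Analyticity gives $\grad f(x,0)=O(|x|^k)$ with $k=2m-1$. By \eqref{eq:move},
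\begin{equation}\label{eq:axis}
\Phi(x,0)=(x,0)+O(|x|^k).
\end{equation}

\emph{The exceptional set.} We use the cone argument of stable manifold theory \cite{Shub}. Choose $\eta>0$ with $\sigma+\eta<(1-\eta)^k$. Work in a neighborhood where $\Phi-D\Phi(0)$ is $\eta$-Lipschitz for the norm $\max(|x|,\|\y\|)$. By Lemma~\ref{lem:rate}, all orbits that start in a small closed ball stay there.

If two points differ by $(\Delta x,\Delta\y)$ with $\|\Delta\y\|\le|\Delta x|$, then their images differ by $(\Delta x^+,\Delta\y^+)$ with
\begin{equation}\label{eq:cone}
\|\Delta\y^+\|\le(\sigma+\eta)|\Delta x|\le(1-\eta)|\Delta x|\le|\Delta x^+| .
\end{equation}
Let $\mathcal E$ be the closed set of starting points whose orbits satisfy $|x_t|\le\|\y_t\|$ for all $t$. Such orbits obey $\|\y_{t+1}\|\le(\sigma+\eta)\|\y_t\|$. By \eqref{eq:cone}, two of them that started with equal $\y$ and different $x$ would stay at distance at least $c(1-\eta)^t$, which is impossible. So $\mathcal E$ meets each line parallel to the $x$-axis at most once, and has measure zero.

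\emph{The lower bound.} An orbit starting outside $\mathcal E$ has $|x_t|>\|\y_t\|$ at some time. From then on, comparison with the fixed point in \eqref{eq:cone} gives $|x_{t+1}|\ge(1-\eta)|x_t|>0$. By \eqref{eq:axis},
\[
\|\y_{t+1}\|\le(\sigma+\eta)\|\y_t\|+C|x_t|^k,\qquad
|x_{t+1}-x_t|\le\eta\|\y_t\|+C|x_t|^k .
\]
The ratio $\omega_t=\|\y_t\|/|x_t|^k$ therefore satisfies $\omega_{t+1}\le((\sigma+\eta)\omega_t+C)/(1-\eta)^k$, so it is bounded. Hence $|x_{t+1}-x_t|\le C|x_t|^k$. The mean value theorem gives $|x_{t+1}|^{1-k}\le|x_t|^{1-k}+C$. Summing yields $|x_t|\ge ct^{-1/(k-1)}=ct^{-1/(2m-2)}$ for large $t$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:tight}}\label{app:tight}

Say that a group has \emph{label} $a$ in a column if the column equals $\pm\h_a$ there. We supplement the given window column with three more that have the same window and auxiliary part. Fix one of the $b$ positions within a block. The four columns and five blocks provide $20$ labels at this position, of which five are prescribed. Choose the other $15$ so that each label occurs five times in total. This is possible because nine of the $15$ lie in the core, where label $0$ is allowed.

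Apply to these four columns all $L$ cyclic shifts of the blocks and, independently, all $n_0$ cyclic shifts of the auxiliary coordinates. Each resulting column is a sum of at most $s$ \emph{pieces}, namely its groups and its single auxiliary entries. Take a Sylvester--Hadamard matrix of order $h$, with $s\le h<2s$, and assign a different column of it to each piece. Multiplying the pieces by the signs in each row gives $h$ versions of the column, including the original. Their outer products sum to $h$ times the sum of the outer products of the pieces.

Since $\sum_a\h_a\h_a^T=4\,\Id$, the outer products of this first list sum to a diagonal matrix. Its entries are $20n_0h$ on the groups and $4L(s-20b)h$ on the auxiliary coordinates.

Form a second list from the $n_0$ shifts of the given auxiliary column, each in its $h$ signed versions. Its outer products sum to $sh$ times the projector onto the auxiliary coordinates. The versions of each shift span the corresponding coordinate subspace.

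Take $s$ copies of the first list and
\[
20n_0-4L(s-20b)=20n-4Ls>0
\]
copies of the second. The outer products then sum to $20sn_0h\,\Id$. Taking the trace shows that the number of columns is $20nn_0h\le40sn^2$. \hfill$\square$

\end{document}
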